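# Static output feedback for a heat equation with in-domain actuation: how far the zero dynamics can be beaten

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast the regulation error of a one-dimensional heat equation can decay under static output feedback. Sensors and actuators are collocated at $m$ in-domain points and at the two ends, and the gain is an arbitrary real matrix of unrestricted size. Symmetric gains cannot exceed the decay rate of the zero dynamics, which is $\pi^2(m+1)^2$ for evenly spaced points. We prove that, for evenly spaced points, every gain gives less than five times this rate, and that the factor five is sharp as $m\to\infty$. We then construct an uneven placement that achieves the rate $(1-o(1))\pi^2m^4/16$. The order $m^4$ is optimal over all placements, among gains whose active sensors all lie to the left of their active actuators.

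## 1. Introduction

Zero dynamics are a basic tool in the control of parabolic equations with collocated inputs and outputs. They generate the controls in zero-dynamics inverse design [1], and root-locus results show that their eigenvalues attract the closed-loop poles as a scalar gain tends to infinity (see, e.g., [2, 3]). Related schemes apply local proportional feedback at many nodes, using about as many nodes as there are unstable modes [4]. Observer-based controllers can work with a single actuator and sensor, but they need internal states (see, e.g., [5]).

Zheng and Zhu [6] combine zero-dynamics inverse with flatness to regulate a heat equation at $m$ in-domain points, and they show that the regulation error tends to zero. Their in-domain controls are feedforward, so the error caused by the initial condition decays at a rate of at most $\pi^2$, whatever $m$ is. The present paper asks how far this rate can be improved by feeding the errors back through a constant matrix, at the same in-domain and boundary points.

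For evenly spaced points, as in the simulation of [6], we determine the answer asymptotically. Every gain gives a rate below $5\pi^2(m+1)^2$, which is five times the rate of the zero dynamics, and the constant five is sharp (Theorem 7). The obstruction comes from the even spacing. A nested placement of the same number of points gives a rate of order $m^4$, and this order is optimal among gains that sense on the left and act on the right (Theorem 8).

As a consequence, static stabilization of the equation $z_t=z_{xx}+\gamma z$ with $n_u$ unstable modes takes $(1+o(1))n_u/\sqrt5$ evenly spaced points, whereas $2\sqrt{n_u+1}$ suitably placed points suffice (Corollary 9). Both constructions use the boundary points as well as the in-domain ones. We do not bound the size of the gains or of the transients.

The closest finite-dimensional result is Wang's theorem [7]: static output feedback assigns the poles of a generic system when the product of the numbers of inputs and outputs exceeds the state dimension. It suggests that $m$ points might move about $m^2$ poles. It does not control the infinitely many remaining poles, however, and Theorem 7 shows that the rate suggested by this count is impossible for even spacing. To our knowledge, neither the sharp constant nor the rate $m^4$ has appeared before.

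Several ingredients come from elsewhere. Gains are obtained from determinantal representations of plane curves, which go back to Dixon; we use a triangular argument close to that of Plestenjak [8]. Concentrating many roots at one point is familiar from polynomial root optimization [9]. The nested placement follows the indexing of Paterson and Stockmeyer [10], which also underlies nested sensor arrays [11].

Section 2 states the problem, and Section 3 describes the closed-loop characteristic functions. Sections 4 and 5 treat evenly spaced and nested points. Section 6 evaluates the bounds for the system simulated in [6], and Section 7 concludes.

## 2. Problem Setting

Let $m\ge0$ and $0=x_0<x_1<\dots<x_{m+1}=1$, and put $\Omega=\bigcup_{j=0}^m(x_j,x_{j+1})$. Write $[z_x]_{x_j}=z_x(x_j^+)-z_x(x_j^-)$, with $z_x=0$ outside $[0,1]$. We consider
$$
z_t=z_{xx}\ \text{ in }\Omega,\qquad z(\cdot,t)\in H^1(0,1),\qquad [z_x]_{x_j}=u_j(t),\quad 0\le j\le m+1, \tag{1}
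$$
for $t>0$, with initial data in $L^2(0,1)$. The model of [1, 6] is (1) with the boundary controls $u_0=k_0z(0,t)$ and $u_{m+1}=k_1z(1,t)$.

Let $(z^r,u^r)$ be a reference solution of (1), such as a steady state or a trajectory planned by flatness. With $e_j=z(x_j,t)-z^r(x_j,t)$, we apply the control
$$
u=u^r+Ke,\qquad K\in\mathbb R^{(m+2)\times(m+2)}. \tag{2}
$$
The error $z-z^r$ then evolves under the operator $A_K$, where $-A_K$ is associated with the form
$$
\mathfrak a_K(z,v)=\int_0^1z'\,\overline{v'}\,dx+\sum_{i,j}K_{ij}\,z(x_j)\,\overline{v(x_i)},\qquad z,v\in H^1(0,1).
$$
Since $\|z\|_\infty^2\le\|z\|_2^2+2\|z\|_2\|z'\|_2$, this form is closed and sectorial. Hence $A_K$ has compact resolvent and generates an analytic semigroup. Each right half-plane contains finitely many eigenvalues, and the exponential decay rate of the semigroup is
$$
\omega(K)=-\sup\{\operatorname{Re}s:\ s\text{ is an eigenvalue of }A_K\}.
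$$
No eigenfunction vanishes at every $x_j$, since it would then have no jumps and satisfy $z(0)=z'(0)=0$. Thus $\omega(K)$ is also the worst-case decay rate of $e(t)$.

**Problem 1.** How large can $\omega(K)$ be for a given number of control points?

The zero dynamics, obtained by imposing $e=0$, consist of Dirichlet heat equations on the subintervals. Their decay rate is
$$
\omega_0=\frac{\pi^2}{\max_j(x_{j+1}-x_j)^2}\le\pi^2(m+1)^2,
$$
with equality for evenly spaced points. The following standard observation makes $\omega_0$ the natural benchmark.

**Lemma 1.** *If $K$ is symmetric, then $\omega(K)\le\omega_0$. For any $K$, if $\|e^{tA_K}\|\le e^{-at}$ for all $t\ge0$, then $a\le\omega_0$.*

*Proof.* Let $z$ be the first Dirichlet eigenfunction of a longest subinterval, extended by zero. Then $\mathfrak a_K(z,z)=\omega_0\|z\|_2^2$, and the first claim follows from the Rayleigh principle. The second hypothesis gives $\operatorname{Re}\mathfrak a_K(v,v)\ge a\|v\|_2^2$ on the domain of $A_K$, hence on $H^1(0,1)$ by density. Take $v=z$. $\square$

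**Remark 1.** The scheme of [6] corresponds to $K=\operatorname{diag}(k_0,0,\dots,0,k_1)$. Testing with $\sin\pi x$ gives $\omega(K)\le\pi^2$.

## 3. Closed-Loop Characteristic Functions

It is convenient to allow a rod of any length $x_{m+1}=L$. Stretching $[0,1]$ to $[0,L]$ replaces $K$ by $K/L$ and divides all eigenvalues by $L^2$.

Write $s=p^2$, with $\operatorname{Re}p\ge0$ in all estimates. Define
$$
\Delta=p\sinh pL,\qquad \alpha_j=\cosh px_j,\qquad \beta_i=\cosh p(L-x_i).
$$
Let $V_{ji}=p^{-1}\sinh p(x_j-x_i)$ for $j>i$, and $V_{ji}=0$ otherwise. These are entire functions of $s$ of order at most $1/2$, and so is
$$
F_K(s)=\det\begin{pmatrix}I-KV&-K\alpha\\ \beta^{\mathsf T}&\Delta\end{pmatrix}. \tag{3}
$$
We call $K$ *separated* if there is an index $j_0$ such that $K_{ij}=0$ unless $j\le j_0\le i$. Such a gain measures on $[0,x_{j_0}]$ and acts on $[x_{j_0},L]$.

**Lemma 2.** *The eigenvalues of $A_K$ are the zeros of $F_K$. If $K$ is separated, then*
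$$
F_K=\Delta+\sum_{j\le j_0\le i}K_{ij}\cosh p(L-x_i)\cosh px_j. \tag{4}
$$

*Proof.* The continuous solutions of $z''=sz$ in $\Omega$ with jumps $u_i$ are
$$
z(x)=z_0\cosh px+\sum_{x_i<x}u_i\frac{\sinh p(x-x_i)}p,\qquad z_0\Delta+\beta^{\mathsf T}u=0, \tag{5}
$$
where the second equation is the jump condition at $L$. The vector of nodal values is $Z=z_0\alpha+Vu$, and the feedback condition is $u=KZ$. These equations have a nonzero solution $(u,z_0)$ exactly when (3) vanishes.

If $K$ is separated, then $KVK=0$. Hence $\det(I-KV)=1$ and $(I-KV)^{-1}K=K$, and the Schur complement formula gives (4). $\square$

For the rest of this section, let $L=N$ be a positive integer and set
$$
w=\cosh p,\qquad \varepsilon=\frac{\sinh p}{p},\qquad \sigma=w^2-1=s\varepsilon^2 .
$$
Denote by $\mathcal A_N$ the space of real polynomials in $(w,\varepsilon)$ of total degree at most $N$, regarded as functions of $s$. We will use the Chebyshev identities $\cosh kp=T_k(w)$ and $\sinh kp=U_{k-1}(w)\sinh p$.

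**Lemma 3.** *Let $x_j=j$ for $0\le j\le N$. Then*
$$
\{F_K:\ K\in\mathbb R^{(N+1)\times(N+1)}\}=\Delta+\mathcal A_N .
$$

*Proof.* For $\Delta\ne0$, (5) gives $Z=-Gu$, where $G=\alpha\beta^{\mathsf T}/\Delta-V$ is the Green's matrix. By (3), $F_K=\Delta\det(I+KG)$.

Solving $z''=sz$ on each unit interval from its endpoint values gives $u=-\Theta(w)Z/\varepsilon$. Here $\Theta(w)$ is tridiagonal, with diagonal $(w,2w,\dots,2w,w)$ and off-diagonal entries $-1$. Therefore $G=\varepsilon\Theta^{-1}$.

Put $w_k=\cos(\pi k/N)$ for $0\le k\le N$. The matrix $\Theta(w_k)$ annihilates the vector $(\cos(\pi kj/N))_j$. Consequently
$$
\det\Theta=2^{N-1}\prod_{k=0}^N(w-w_k)=(w^2-1)U_{N-1}(w)=\varepsilon\Delta,
$$
and
$$
\varepsilon F_K=\det\big(\Theta(w)+\varepsilon K\big). \tag{6}
$$
Expanding the determinant shows that $F_K-\Delta\in\mathcal A_N$.

For the converse, write $\Theta(w)=\Lambda S\operatorname{diag}(w-w_k)S^{-1}$, where $\Lambda=\operatorname{diag}(1,2,\dots,2,1)$ and $S$ is real. The matrix $M=S^{-1}\Lambda^{-1}KS$ can be chosen freely. The coefficient of $\varepsilon^k$ in the determinant in (6) is
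$$
2^{N-1}\sum_{|I|=k}\det M_I\prod_{j\notin I}(w-w_j), \tag{7}
$$
where $M_I$ is a principal submatrix. For $1\le k\le N+1$, we must make (7) equal to a prescribed polynomial of degree at most $N+1-k$.

Take the subdiagonal entries of $M$ to be $-1$, and those below them to be zero. If $I=\{i,\dots,i+k-1\}$, then $\det M_I$ is $M_{i,i+k-1}$ plus a polynomial in the entries $M_{j,j'}$ with $j'-j<k-1$. For any other $I$ of size $k$, the determinant factors over the runs of consecutive indices in $I$, so it involves only the latter entries.

The polynomials
$$
\prod_{j\notin\{i,\dots,i+k-1\}}(w-w_j),\qquad 0\le i\le N+1-k,
$$
form a basis of the polynomials of degree at most $N+1-k$. Indeed, the $i$th one vanishes at $w_0,\dots,w_{i-1}$ but not at $w_i$. We can therefore prescribe (7) successively for $k=1,\dots,N+1$, choosing one diagonal of $M$ at each step. $\square$

For $a>0$, let $H_a=\{s:\operatorname{Re}s\ge-a\}$. As $s\to\infty$ in $H_a$, we have $\operatorname{Re}p\to\infty$ and $|\arg p|\le\pi/4+o(1)$. In particular $1/w$ and $\varepsilon/w$ tend to zero, so $Q/w^N$ has a real limit for every $Q\in\mathcal A_N$. We call $Q$ *$a$-stable* if this limit is positive and $Q$ has no zero in $H_a$.

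**Lemma 4.** *If $Q\in\mathcal A_N$ is $a$-stable, then $\Delta+cQ$ has no zero in $H_a$ for all sufficiently large $c>0$.*

*Proof.* At infinity in $H_a$ we have $\Delta/Q=c_0p(1+o(1))$ with $c_0>0$, which has positive real part. Hence $\operatorname{Re}(\Delta/Q)$ is bounded below on $H_a$, and $c+\Delta/Q$ does not vanish there for large $c$. $\square$

## 4. Evenly Spaced Control Points

For unit spacing, the eigenvalues of the zero dynamics are
$$
\nu_j=-\pi^2j^2,\qquad j\ge1 .
$$
The upper bound rests on the fact that the pair $(w,\varepsilon)$ takes the same value at $\nu_1$ and $\nu_3$.

**Lemma 5.** *If all control points of System (1) are multiples of $1/N$, then $\omega(K)<5\pi^2N^2$ for every $K$.*

*Proof.* Add the missing grid points, with zero rows and columns in $K$, and stretch the rod to length $N$. By Lemma 3, $F_K=\Delta+Q$ with $Q\in\mathcal A_N$. At both $\nu_1$ and $\nu_3$ we have $\Delta=0$ and $(w,\varepsilon)=(-1,0)$. Thus
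$$
F_K(\nu_1)=F_K(\nu_3). \tag{8}
$$
The function $F_K$ has order at most $1/2$. It is not a polynomial, because $F_K/\Delta\to1$ as $s\to+\infty$. It therefore has infinitely many zeros $s_k$, and $\operatorname{Re}s_k\to-\infty$ by Section 2.

Suppose that $\operatorname{Re}s_k\le-5\pi^2=(\nu_1+\nu_3)/2$ for all $k$. Hadamard's factorization theorem gives
$$
\left|\frac{F_K(\nu_3)}{F_K(\nu_1)}\right|=\prod_k\frac{|\nu_3-s_k|}{|\nu_1-s_k|}.
$$
Every factor is at most one, and all but finitely many are less than one. This contradicts (8). $\square$

The functions $F_K$ satisfy infinitely many further relations of this kind, involving their values and derivatives at all the $\nu_j$. The next lemma shows that these relations do not lower the constant when $N$ is large.

**Lemma 6.** *Let $0<a<5\pi^2$. For all sufficiently large $N$, the space $\mathcal A_N$ contains an $a$-stable function.*

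*Proof.* We may assume $a>4\pi^2$. Write $H=H_a$ and fix $b\in(a,5\pi^2)$. Choose radii with
$$
b-\pi^2<r_1<r_2=4\pi^2 .
$$
The disc $|s+b|<r_1$ contains $\nu_1$ and $\nu_2$. The disc $|s+b|\le r_2$ contains neither $0$ nor any $\nu_j$ with $j\ge3$. This separation is where $b<5\pi^2$ is needed.

For large $N$, put
$$
l=\big\lceil N/\sqrt{\log N}\,\big\rceil,\qquad n=N-2l .
$$
Below, $C\ge1$ denotes constants independent of $N$ and $s$. We construct a function $P$ without zeros in $H$, and then find $Q\in\mathcal A_N$ such that $Q/P$ is uniformly close to one on $H$.

*Step 1: the target function.* The zeros of $w$ are the points $-\lambda_i$, where $\lambda_i=\pi^2(i-\frac12)^2$. Let
$$
B(s)=\prod_{i=1}^J\frac{s+b}{s+\lambda_i},\qquad \mu=\max\{|B(\nu_1)|,|B(\nu_2)|\}.
$$
For $|s+b|\ge r_1$ and $\nu\in\{\nu_1,\nu_2\}$,
$$
\frac{|B(s)|}{|B(\nu)|}\ge\prod_{i=1}^J\frac{r_1}{r_1+|\lambda_i-b|}\cdot\frac{|\nu+\lambda_i|}{|\nu+b|}.
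$$
The factors on the right are positive and tend to $r_1/|\nu+b|>1$. We can thus fix $J\ge2$, independently of $N$, so that
$$
|B(s)|\ge4\mu\qquad\text{for }|s+b|\ge r_1. \tag{9}
$$
Define
$$
g=(s+b)\varepsilon^2,\qquad D=\frac{(s-\nu_1)^2(s-\nu_2)^2}{(s+b)^4},\qquad P=(wB)^n\,(g/D)^l .
$$
The functions $wB$ and $g/D$ are entire and have no zeros in $H$. At infinity in $H$ they are asymptotic to $w$ and $w^2$, respectively. Therefore
$$
|P(s)|\ge C^{-N}e^{N\operatorname{Re}p}\ \text{ on }H,\qquad P/w^N\to1\ \text{ at infinity in }H. \tag{10}
$$

*Step 2: interpolation at $\nu_1$ and $\nu_2$.* Let $O$ be the union of two small open discs centered at $\nu_1$ and $\nu_2$. Choose them so that $|B|\le2\mu$ on $\overline O$ and $\sigma$ has no other zero in $\overline O$. Let $\mathcal H$ be the real Banach space of bounded holomorphic functions on $O$ that are real on the real axis.

At $\nu_1$ and $\nu_2$, the function $w$ takes the values $-1$ and $1$, while
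$$
\frac{dw}{ds}=0,\qquad \varepsilon=0,\qquad \frac{d\varepsilon}{ds}\ne0 .
$$
So each $v\in\mathcal H$ determines a unique $\mathcal Lv\in\operatorname{span}_{\mathbb R}\{1,w,\varepsilon,w\varepsilon\}$ with the same values and first derivatives at these two points. Since $\sigma$ has double zeros there, $\mathcal Sv=(v-\mathcal Lv)/\sigma$ defines a bounded operator on $\mathcal H$. Iterating gives
$$
v=X+\sigma^l\mathcal S^lv,\qquad X=\sum_{k=0}^{l-1}\sigma^k\,\mathcal L\mathcal S^kv\in\mathcal A_{2l}. \tag{11}
$$
Apply this to $v=B^n(g/D)^l$, whose norm is at most $C^l(2\mu)^n$. Since $|w|,|\varepsilon|\le e^{\operatorname{Re}p}$ and $|\sigma|\le e^{2\operatorname{Re}p}$, we obtain
$$
|X(s)|\le C^l(2\mu)^ne^{2l\operatorname{Re}p},\qquad s\in\mathbb C. \tag{12}
$$

*Step 3: a correction that matches $w^nX$ at every $\nu_j$.* Put
$$
\Phi=\frac{X}{B^ng^l}.
$$
Its only possible poles are the $\nu_j$ and $-b$, the last of order at most $Jn+l$. By (11), $\Phi-D^{-l}$ is holomorphic at $\nu_1$ and $\nu_2$. Let $\Pi$ be the sum of the principal parts of $\Phi$ at $-b$, $\nu_1$ and $\nu_2$.

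On the set
$$
E=\{r_1\le|s+b|\le r_2\}\cup\{s\in H:|s+b|\ge r_2\}
$$
we have $|g|\ge C^{-1}e^{2\operatorname{Re}p}$. Hence (9) and (12) give $|\Phi|\le C^l2^{-n}$ on $E$. The formula
$$
\Pi(s)=\frac1{2\pi i}\oint_{|\zeta+b|=r_1}\frac{\Phi(\zeta)}{s-\zeta}\,d\zeta,\qquad |s+b|>r_1,
$$
then gives $|\Pi|\le C^l2^{-n}$ for $|s+b|\ge r_2$. The function $\Phi-\Pi$ is holomorphic on the disc $|s+b|\le r_2$. Applying the maximum principle there, we find that $|\Phi-\Pi|\le C^l2^{-n}$ on all of $H$.

Since $D$ is bounded on $H$, the function $P_1=P\,\big(1+D^l(\Phi-\Pi)\big)$ satisfies
$$
\sup_H|P_1/P-1|\le C^l2^{-n}. \tag{13}
$$
Using $g=\sigma(1+b/s)$, we can also write
$$
P_1=w^nX+\sigma^lh,\qquad h=w^nY,\qquad Y=B^n(1+b/s)^l\,(D^{-l}-\Pi). \tag{14}
$$

The function $Y$ is real and rational, with $Y(\infty)=1$. It is holomorphic at $\nu_1$ and $\nu_2$, because $D^{-l}$ and $\Pi$ have the same principal parts there. It is holomorphic at $-b$, because $B^n(1+b/s)^l$ vanishes there to order $Jn+l$. Its poles at $-\lambda_1,\dots,-\lambda_J$ are cancelled by $w^n$. Thus the only possible singularity of $h$ is a pole of order at most $l$ at $s=0$.

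*Step 4: approximation by an element of $\mathcal A_N$.* Fix $R>0$ with $R^2>\max\{\lambda_J,b+r_2\}$. By (14) and the bound on $\Pi$, we have $|Y|\le C^N$ on $|s|=R^2$. Write
$$
w^n=\sum_{|k|\le n}c_ke^{kp},\qquad c_k=c_{-k}\ge0,\qquad \sum_k c_k=1.
$$
For $|p|>R$, Cauchy's formula gives
$$
Y(p^2)=1+\frac1{2\pi i}\oint_{|q|=R}\frac{Y(q^2)}{p-q}\,dq .
$$
Multiply by $w^n$ and use the identity
$$
\frac{e^{kp}}{p-q}=\frac{e^{kq}}{p-q}+\int_0^ke^{pt}e^{q(k-t)}\,dt .
$$
The result is
$$
h(p^2)=w^n+h_0(p)+\sum_{|k|\le n}c_k\int_0^ke^{pt}\kappa(k-t)\,dt, \tag{15}
$$
where
$$
h_0(p)=\frac1{2\pi i}\oint_{|q|=R}\frac{h(q^2)}{p-q}\,dq,\qquad
\kappa(t)=\frac1{2\pi i}\oint_{|q|=R}Y(q^2)e^{qt}\,dq .
$$
By Step 3, $h_0$ is the principal part of $h(p^2)$ at zero, a real polynomial in $p^{-2}$ of degree at most $l$. So (15) extends to all $p\ne0$.

On the real line, $\kappa$ is real and odd, and
$$
|\kappa^{(2l)}(t)|\le R^{2l+1}e^{Rn}\max_{|s|=R^2}|Y|\le C^N\qquad\text{for }|t|\le n .
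$$
On each interval $(j,j+1)\subset[-n,n]$ with $j\in\mathbb Z$, replace $\kappa$ by its Taylor polynomial of degree $2l-1$ at the midpoint. This gives a real odd function $\kappa_*$ with $|\kappa-\kappa_*|\le C^N/(2l)!$. Let $h_*$ be the right-hand side of (15) with $\kappa_*$ in place of $\kappa$. Then
$$
|h-h_*|\le\frac{C^N}{(2l)!}\,e^{n\operatorname{Re}p}. \tag{16}
$$

Integration by parts on the unit intervals shows that $h_*$ is a real linear combination of the functions $p^{-j}e^{kp}$ with $0\le j\le2l$ and $|k|\le n$. It is even in $p$, because $\kappa_*$ is odd and $c_k=c_{-k}$. It is therefore a real combination of $p^{-2j}\cosh kp$ and $p^{-2j-1}\sinh kp$ with $0\le j\le l$ and $0\le k\le n$. Now
$$
\sigma^l\,\frac{\cosh kp}{p^{2j}}=\sigma^{l-j}\varepsilon^{2j}T_k(w),\qquad
\sigma^l\,\frac{\sinh kp}{p^{2j+1}}=\sigma^{l-j}\varepsilon^{2j+1}U_{k-1}(w),
$$
and both expressions have degree at most $2l+k\le N$. Hence
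$$
Q=w^nX+\sigma^lh_*\in\mathcal A_N .
$$

Combining (10), (13), (14) and (16), we get
$$
\sup_H|Q/P-1|\le C^l2^{-n}+\frac{C^N}{(2l)!}.
$$
The first term tends to zero because $l=o(N)$. The second does because $\log((2l)!)\sim2N\sqrt{\log N}$. For large $N$ the supremum is below $1/2$, and (10) shows that $Q$ is $a$-stable. $\square$

**Theorem 7.** *Consider System (1) with the control (2) and the points $x_j=j/(m+1)$. Every gain satisfies*
$$
\omega(K)<5\pi^2(m+1)^2=5\omega_0 .
$$
*Moreover, with the supremum taken over all real $(m+2)\times(m+2)$ matrices,*
$$
\lim_{m\to\infty}\frac{\sup_K\omega(K)}{\pi^2(m+1)^2}=5 .
$$

*Proof.* The first claim is Lemma 5 with $N=m+1$. Let $0<a<5\pi^2$. For all large $N$, Lemmas 6 and 4 give a function in $\Delta+\mathcal A_N$ without zeros in $H_a$. By Lemma 3, it is the characteristic function of a real gain on $[0,N]$. Scaling back to $[0,1]$ gives $\omega(K)>aN^2$. $\square$

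**Remark 2.** The upper bound applies in particular when the Robin conditions of [6] are kept and only the in-domain errors are fed back. The sharpness statement allows the two boundary points to take full part in the feedback.

## 5. Nested Control Points

The bound in Lemma 5 depends on the mesh of the grid and not on the number of grid points used. We now show that about $2\sqrt N$ points of the grid of mesh $1/N$ already give one fifth of that bound.

Put
$$
n_1=\Big\lfloor\frac{m+3}2\Big\rfloor,\qquad n_2=\Big\lceil\frac{m+3}2\Big\rceil,\qquad
N=n_1n_2-1=\Big\lfloor\frac{(m+3)^2}4\Big\rfloor-1 .
$$
The *nested placement* consists of the points
$$
\frac{jn_1}N\quad(0\le j<n_2)\qquad\text{and}\qquad 1-\frac iN\quad(0\le i<n_1). \tag{17}
$$
The largest point of the first group is the smallest point of the second. There are thus $n_1+n_2-1=m+2$ points, including both ends.

**Theorem 8.** *(i) For the nested placement and every*
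$$
a<\pi^2\Big(\Big\lfloor\frac{(m+3)^2}4\Big\rfloor-1\Big)^2,
$$
*there is a real separated gain with $\omega(K)>a$.*

*(ii) For every placement of the $m$ in-domain points and every separated gain,*
$$
\omega(K)\le\frac{\pi^2}4\big((m+3)^2+3\big)^2 .
$$

*Proof.* (i) We may assume $a>0$. Stretch the rod to length $N$. Use the first group in (17) as sensors and the second as actuators, and let $k_{ij}$ be the gain from the point $jn_1$ to the point $N-i$. By (4),
$$
F_K=\Delta+\sum_{i=0}^{n_1-1}\sum_{j=0}^{n_2-1}k_{ij}\,T_i(w)\,T_{jn_1}(w).
$$
The degrees $i+jn_1$ run through $0,1,\dots,N$ exactly once. These products therefore form a basis of the polynomials in $w$ of degree at most $N$. For any $c>0$, we can choose real $k_{ij}$ such that
$$
F_K=\Delta+c(1+w)^N .
$$
The zeros of $1+w$ are the $\nu_j$ with $j$ odd. Since $a/N^2<\pi^2$, the function $(1+w)^N$ is $(a/N^2)$-stable. Apply Lemma 4 and scale back.

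(ii) We use the Pólya–Szegő bound ([12, Part Three, Problem 206.2], as stated in [13, Proposition 2.3]). Let $f(p)=\sum_kf_k(p)e^{\tau_kp}$ be a finite sum, with distinct real $\tau_k$ and nonzero polynomials $f_k$, and put $d=\sum_k(1+\deg f_k)-1$. Then the number of zeros of $f$ in the strip $|\operatorname{Im}p|\le\rho$, counted with multiplicity, is at least
$$
\frac{\rho}{\pi}\big(\max_k\tau_k-\min_k\tau_k\big)-d .
$$

Apply this to (4) with $L=1$. The term $\Delta$ gives the exponents $\pm1$, with coefficients of degree one. The sum gives at most $4(j_0+1)(m+2-j_0)\le(m+3)^2$ exponentials with constant coefficients. Hence $d\le(m+3)^2+3$.

If $\omega(K)>\rho^2$, the strip contains no zero, because $\operatorname{Re}(p^2)\ge-\rho^2$ there. Thus $2\rho/\pi\le d$, which proves the claim. $\square$

Now replace the equation in (1) by $z_t=z_{xx}+\gamma z$ with $\gamma>0$. Without control, it has $n_u=\lfloor\sqrt\gamma/\pi\rfloor+1$ nonnegative eigenvalues.

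**Corollary 9.** *As $\gamma\to\infty$, the least number of evenly spaced control points with which a feedback (2) stabilizes this equation exponentially is $(1+o(1))\,n_u/\sqrt5$. For every $\gamma>0$, the nested placement with $\lceil2\sqrt{n_u+1}\,\rceil-1$ points suffices. Both counts include the two ends.*

*Proof.* The closed loop is exponentially stable exactly when $\omega(K)>\gamma$, so the first claim follows from Theorem 7. For the second, $m+3=\lceil2\sqrt{n_u+1}\,\rceil$ gives $N\ge n_u>\sqrt\gamma/\pi$, and Theorem 8(i) applies. $\square$

## 6. A Representative System

The simulation in [6] uses $m=12$ in-domain actuators at $1/13,\dots,12/13$. For the same $m$, the nested placement is
$$
\tfrac1{55}\,\{0,7,14,21,28,35,42,49,50,51,52,53,54,55\}.
$$
The preceding results give the following bounds.

| Placement | Gain | Decay rate |
|---|---|---|
| Even | Boundary gains only, as in [6] | at most $\pi^2$ |
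| Any | Symmetric | at most $169\pi^2$ |
| Even | Arbitrary | less than $845\pi^2$ |
| Nested | Suitable separated gain | above any given value below $3025\pi^2$ |

Thus, with twelve in-domain points, the nested placement gives more than $3.5$ times the rate that any static gain can give with even spacing.

## 7. Conclusion

This paper quantified how much static output feedback can accelerate the regulation scheme of [6]. With evenly spaced points and unrestricted gains on the in-domain and boundary controls, the best decay rate is asymptotically five times that of the zero dynamics. With freely placed points and separated gains, the best rate has order $m^4$.

By Lemma 1, every decay estimate faster than the zero dynamics has an overshoot constant greater than one, and we have not estimated that constant. We also leave open whether gains that are not separated can exceed the order $m^4$, and whether the factor five can be approached when the boundary conditions are fixed.
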